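\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof that Self-Distillation Corrects Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In self-distillation (SD), a ``student'' is fitted to the soft predictions of a ``teacher'' from the same model class. For regularized logistic regression with a fraction $p$ of flipped labels, Das and Sanghavi (2023) gave an interval of $p$ on which, as the sample size tends to infinity, the teacher misclassifies every flipped sample and the student misclassifies no sample. Their proof linearizes the sigmoid and follows four error terms through two nonlinear systems. We give a self-contained proof of about one page, which neither solves these systems nor takes a limit. It covers their whole interval and holds as soon as each class has $50(1-c)/c$ samples, where $c$ is the within-class feature correlation. The same equations give the exact limiting interval on which the student is more accurate, for every regularization level. We also show that the teacher's errors in this model occur only on the given samples, which determines how the term ``population accuracy'' in the theorem must be read.
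\end{abstract}

\section{Introduction}
\label{intro}
\textit{Knowledge distillation} \cite{hinton} uses the class probabilities output by one model as training targets for another. When the two models come from the same class, the procedure is called \textbf{self-distillation} (\textbf{SD}). The second model then receives no new data and has no extra capacity, yet it is often more accurate \cite{furlanello}.

Das and Sanghavi \cite{ds} proved that this can happen with the cross-entropy loss when labels are noisy. Their main theorem (Theorem 5 in the arXiv version, whose numbering we use) concerns binary logistic regression with equally correlated features in each class. It gives an explicit range of noise levels at which the teacher reproduces the wrong labels and the student repairs all of them. The purpose of this paper is to prove that theorem simply.

The idea is as follows. Within a class, a model outputs one probability on the correctly labeled samples and another on the flipped ones. Training nearly preserves the class average of the targets. It also shrinks the gap between the two values by a fixed factor, because the sigmoid has slope at most $1/4$. After two rounds, both values are so close to the average, which is about $1-p$, that both exceed $1/2$.

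\medskip
\noindent\textbf{Contributions:}

\noindent\textbf{(a)} We prove the theorem of \cite{ds} with the same constants and with an explicit sample size in place of $n\to\infty$; see Theorem~\ref{main}. Appendix~\ref{pf-main} is the \textbf{entire proof}, and it uses no outside result beyond calculus.
\begin{itemize}
\item The Maclaurin expansion and its four error terms are replaced by a slope bound and a chord bound for the logit function.
\item The student's equations are never solved, and no case analysis of the signs of its dual variables is needed. We add one teacher equation to one student equation and compare the two sides.
\item There is no passage to the limit, and no auxiliary range for the regularization parameter.
\end{itemize}
\textbf{(b)} We draw three further conclusions from the same equations. Theorem~\ref{exact} gives the \textbf{exact} limiting range of noise levels in which SD helps. Corollary~\ref{var} shows that SD reduces the variability of predictions at every noise level. Proposition~\ref{fresh} describes both models on held-out points. None of these is used in the proof of Theorem~\ref{main}.

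\section{Related Work}
\label{rel}
The model and the theorem are due to Das and Sanghavi \cite{ds}. So is our starting point, which is to use the first-order optimality condition to reduce each model to two unknowns (their Lemmas 2 and 3). We rederive this reduction in a few lines and depart from their argument afterwards.

The closest later work is that of Jeong and Chung \cite{jc}, who treat many classes and many rounds of SD. They interpret SD as label averaging, in which class averages persist while deviations from them decay geometrically. The picture in Section~\ref{intro} is therefore theirs. Their closed-form solution rests on an assumption that replaces the softmax by its linearization, so it does not by itself prove the theorem of \cite{ds}. Our observation is that the linearized decay rate is a valid upper bound for the true sigmoid, and that the student's analysis needs only this direction. Dang, Patil and Rinaldo \cite{dpr-pred} study distillation when only the teacher's predictions are available. For binary logistic regression, they show that the purely distilled student has accuracy $100(1-p)\%$ above some noise threshold, and that a suitable affine mixture of teacher and student attains $100\%$ for every $p<1/2$. The first of these statements is an earlier counterpart of case (iii) of Theorem~\ref{exact}.

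For the squared loss, SD is a linear operation, and it has been analyzed in \cite{mobahi,ds,pareek,dpr-ridge,lms}. For noisy Gaussian mixtures, see \cite{retrain,takanami}. We use none of these results.

\section{Logistic Regression}
\label{logreg}
\textbf{Setting:} We work in the model of \cite[Section 4]{ds}. There are $2n$ samples with feature vectors $\phi_1,\ldots,\phi_{2n}$ and true labels $y_i\in\{0,1\}$, and each class has $n$ samples. In each class, exactly $pn$ labels are flipped, where $0<p<1/2$. The observed labels are denoted by $\hat y_i$. We call a sample \textit{bad} if its label was flipped and \textit{good} otherwise. Our results hold for every choice of the bad samples.

\begin{assumption}[\textbf{Orthonormality}]
\label{a1}
Every feature vector has norm $1$, and $\langle\phi_i,\phi_j\rangle=0$ whenever $y_i\ne y_j$.
\end{assumption}

\begin{assumption}[\textbf{Within-Class Correlation}]
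\label{a2}
There is $c\in(0,1)$ such that $\langle\phi_i,\phi_j\rangle=c$ whenever $i\neq j$ and $y_i=y_j$.
\end{assumption}

\noindent Both assumptions are in force throughout. Let $\sigma(z)=1/(1+e^{-z})$. For targets $\bm t\in[0,1]^{2n}$ and $\lambda>0$, define
\begin{equation}
\label{obj}
f(\bm\theta;\bm t)=-\frac1{2n}\sum_{i=1}^{2n}\Big(t_i\log q_i+(1-t_i)\log(1-q_i)\Big)+\frac{\lambda}{2}\|\bm\theta\|^2,
\qquad q_i=\sigma(\langle\bm\theta,\phi_i\rangle).
\end{equation}
This is strongly convex in $\bm\theta$, so it has a unique minimizer. As in \cite{ds}, put
\[
\hat\lambda:=2n\lambda,\qquad r:=\frac{1-c}{4\hat\lambda}.
\]

\noindent\textbf{Teacher Model:} The teacher $\bm\theta_{\rm T}$ minimizes \eqref{obj} with $t_i=\hat y_i$.

\medskip
\noindent\textbf{Student Model:} The student $\bm\theta_{\rm S}$ minimizes \eqref{obj} with $t_i=\sigma(\langle\bm\theta_{\rm T},\phi_i\rangle)$ and the same $\lambda$.

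\medskip
\noindent\textbf{Accuracy:} A model predicts label $1$ when its output exceeds $1/2$, and label $0$ otherwise. Its \textit{accuracy} is the percentage of the $2n$ samples on which it predicts the \textit{true} label. The theorem of \cite{ds} assumes access to the whole population, and the ``population accuracy'' computed in its proof is the limit of this percentage as $n\to\infty$. The same quantity is used in \cite{jc}. We treat held-out points in Section~\ref{sec-fresh}.

\subsection{Comparison of Student and Teacher}

\begin{theorem}[\textbf{Das--Sanghavi Theorem, with an Explicit Sample Size}]
\label{main}
Suppose that $n\ge 50(1-c)/c$ and
\begin{equation}
\label{range}
\max\Big(\frac{1.08-r}{2.08},\ \frac{1+r}{3.7}\Big)<p<1-\frac{0.51(1+r)^2}{1+2r}.
\end{equation}
Then the teacher is right on every good sample and wrong on every bad sample, while the student is right on every sample. Their accuracies are thus $100(1-p)\%$ and $100\%$, respectively.
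\end{theorem}

\noindent\textbf{Discussion:} Theorem 5 of \cite{ds} asserts these accuracies on the interval \eqref{range} when $n\to\infty$, $c=\Theta(1)$ and $r\in[0.10,0.54]$. In that regime our condition on $n$ eventually holds, so Theorem~\ref{main} contains it. For the value $c=0.1$ used in their numerical example, $n\ge450$ suffices.

The proof is in Appendix~\ref{pf-main}. It has three \textbf{steps}.

\smallskip
\noindent\textbf{Step 1 (Details in Appendix~\ref{s1}).} Within a class, a model assigns the true label some probability $u$ on good samples and some probability $v<u$ on bad samples. Subtracting the two optimality equations shows that $u-v$ is at most $r/(1+r)$ times the corresponding gap in the targets.

\smallskip
\noindent\textbf{Step 2 (Details in Appendix~\ref{s2}).} If the teacher had $v\ge1/2$, its average prediction would be below $1-p$. This bounds $u$ from above and forces $r<1.1(1-2p)$, which the lower bounds in \eqref{range} exclude.

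\smallskip
\noindent\textbf{Step 3 (Details in Appendix~\ref{s3}).} The student's gap is at most $r^2/(1+r)^2$. The upper bound in \eqref{range} says exactly that $(1-p)\big(1-r^2/(1+r)^2\big)>0.51$. The spare $0.01$ absorbs the drift of the class average, and the student has $v>1/2$.

\subsection{The Exact Range of Label Corruption}
The discussion after Theorem 5 in \cite{ds} describes three regimes of $p$, and the two thresholds between them are located there numerically. Step 1 lets us prove this description and identify the thresholds. For $0<p\le1/2$ and $0\le\delta<1$, define
\[
F_p(\delta):=\delta+\frac1{4r}\log\Big(1+\frac{\delta}{p(1-p)(1-\delta)^2}\Big),
\qquad d_p:=\frac{1-2p}{2(1-p)}.
\]

\begin{theorem}[\textbf{Exact Thresholds}]
\label{exact}
Fix $c\in(0,1)$ and any $r>0$. The equations $F_p(d_p)=1$ and $F_p(F_p(d_p))=1$ each have a unique solution in $(0,1/2)$, denoted by $p_{\rm low}$ and $p_{\rm high}$ respectively, and $p_{\rm low}<p_{\rm high}$. Let $n\to\infty$ with the corruption fraction tending to $p\in(0,1/2)$. For all large $n$, both models are right on every good sample. On the bad samples:
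\begin{itemize}
\item[\textup{(i)}] if $p<p_{\rm low}$, both models are right;
\item[\textup{(ii)}] if $p_{\rm low}<p<p_{\rm high}$, the teacher is wrong and the student is right;
\item[\textup{(iii)}] if $p>p_{\rm high}$, both models are wrong.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{pf-exact}. The equation for $p_{\rm low}$ simplifies to $(1-p)\log\frac{2-3p}{p}=2r$.

\subsection{Variability of Predictions}
Following \cite{ds}, let $\Delta_{\rm T}$ be the largest difference between the teacher's outputs on two samples with the same true label. Define $\Delta_{\rm S}$ in the same way for the student.

\begin{corollary}[\textbf{SD Reduces Variability}]
\label{var}
For all $n$, all $\lambda>0$ and all $p\in(0,1/2)$, we have $0<\Delta_{\rm S}\le\frac{r}{1+r}\Delta_{\rm T}$.
\end{corollary}
\noindent This is inequality \eqref{gap} of Step 1, maximized over the two classes. Corollary 5.1 of \cite{ds} gives $\Delta_{\rm S}<\Delta_{\rm T}$ under the hypotheses of their theorem.

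\subsection{Predictions on Held-Out Points}
\label{sec-fresh}
\begin{proposition}[\textbf{Held-Out Points}]
\label{fresh}
Consider a new point whose feature vector has inner product $c$ with each training feature of its own class, and inner product $0$ with the others. For all $n$, all $\lambda>0$ and all $p\in(0,1/2)$, both the teacher and the student classify it correctly.
\end{proposition}
\noindent The proof is in Appendix~\ref{pf-fresh}.

\begin{remark}[\textbf{Meaning of Population Accuracy}]
The proof in \cite{ds} ends by citing a generalization bound to equate accuracy on the samples with population accuracy. This equality has to be taken as a definition, with the samples being the population. Indeed, if Assumptions~\ref{a1} and~\ref{a2} hold almost surely for independent draws, then an independent test point almost surely satisfies the hypothesis of Proposition~\ref{fresh}. The teacher's held-out accuracy is then $100\%$. So the assertion about the student is true under both readings, and we prove both. The assertion about the teacher is true on the samples and false on held-out points.
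\end{remark}

\section{Conclusion}
We proved the theorem of Das and Sanghavi by subtracting and adding optimality equations, without solving them. The argument also gives an explicit sample size, and it leads to the exact limiting thresholds.

The limitations of the model remain. We use exactly equal within-class correlations, and the student sees only the teacher's soft labels. By Proposition~\ref{fresh}, the benefit of SD here is the correction of labels on the given samples, so a gain in held-out accuracy would require a different feature model. Theorem~\ref{exact} also makes no claim when $p$ equals one of the two thresholds.

\begin{thebibliography}{99}
\bibitem{dpr-ridge} H.~Dang, P.~Patil and A.~Rinaldo. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. \textit{ICML}, 2026. arXiv:2602.17565.

\bibitem{dpr-pred} H.~Dang, P.~Patil and A.~Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.

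\bibitem{retrain} R.~Das, I.~S.~Dhillon, A.~Epasto, A.~Javanmard, J.~Mao, V.~Mirrokni, S.~Sanghavi and P.~Zhong. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.

\bibitem{ds} R.~Das and S.~Sanghavi. Understanding self-distillation in the presence of label noise. \textit{ICML}, PMLR 202:7102--7140, 2023. arXiv:2301.13304.

\bibitem{furlanello} T.~Furlanello, Z.~Lipton, M.~Tschannen, L.~Itti and A.~Anandkumar. Born again neural networks. \textit{ICML}, 2018.

\bibitem{hinton} G.~Hinton, O.~Vinyals and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

\bibitem{jc} H.~Jeong and H.~W.~Chung. Rethinking self-distillation: Label averaging and enhanced soft label refinement with partial labels. \textit{ICLR}, 2025. arXiv:2402.10482.

\bibitem{lms} R.~Lecoiu, D.~Mukherjee and P.~Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

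\bibitem{mobahi} H.~Mobahi, M.~Farajtabar and P.~Bartlett. Self-distillation amplifies regularization in Hilbert space. \textit{NeurIPS}, 2020.

\bibitem{pareek} D.~Pareek, S.~S.~Du and S.~Oh. Understanding the gains from repeated self-distillation. \textit{NeurIPS}, 2024.

\bibitem{takanami} K.~Takanami, T.~Takahashi and A.~Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. \textit{NeurIPS}, 2025.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Proof of Theorem~\ref{main}}
\label{pf-main}
Since $f(-\bm\theta;\bm 1-\bm t)=f(\bm\theta;\bm t)$, exchanging the names of the labels exchanges the roles of the two classes. It is therefore enough to treat the class with true label $1$. All our conclusions are strict inequalities, so ties do not arise. Write
\[
L(q):=\sigma^{-1}(q)=\log\frac q{1-q},\qquad \kappa:=\frac{cn}{\hat\lambda}=\frac{4rcn}{1-c}.
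\]

\subsection{Step 1 in Detail: The Gap Contracts}
\label{s1}
At the minimizer of \eqref{obj} the gradient vanishes, so $\hat\lambda\bm\theta=\sum_j(t_j-q_j)\phi_j$. Taking the inner product with $\phi_i/\hat\lambda$, for $i$ in our class, gives
\[
L(q_i)+4rq_i=4rt_i+\kappa(\bar t-\bar q),
\]
where the bars denote averages over the class. The left side is strictly increasing in $q_i$, and the last term does not depend on $i$. Hence equal targets give equal outputs, and larger targets give larger outputs.

The observed labels are $u_0=1$ on good samples and $v_0=0$ on bad samples. So the teacher ($k=1$) and the student ($k=2$) each output one value $u_k$ on good samples and one value $v_k<u_k$ on bad samples. With $m_k:=(1-p)u_k+pv_k$ and $b_k:=\kappa(m_{k-1}-m_k)$, these satisfy
\begin{align}
L(u_k)&=4r(u_{k-1}-u_k)+b_k,\label{good}\\
L(v_k)&=4r(v_{k-1}-v_k)+b_k.\label{bad}
\end{align}
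Let $\Delta_k:=u_k-v_k$. Subtracting \eqref{bad} from \eqref{good} and using $L'(q)=\frac1{q(1-q)}\ge4$, we get $4\Delta_k\le4r(\Delta_{k-1}-\Delta_k)$. That is,
\begin{equation}
\label{gap}
0<\Delta_k\le\frac r{1+r}\,\Delta_{k-1},\qquad \Delta_0=1.
\end{equation}
This step used neither \eqref{range} nor the condition on $n$.

\subsection{Step 2 in Detail: The Teacher Has \texorpdfstring{$v_1<1/2<u_1$}{v1 < 1/2 < u1}}
\label{s2}
If $u_1\le1/2$, then $m_1<1/2<1-p=m_0$. So $b_1>0$, and \eqref{good} gives $L(u_1)>0$, a contradiction. Thus $u_1>1/2$.

Now suppose that $v_1\ge1/2$. Then \eqref{bad} gives $b_1\ge2r>0$, so $1-p>m_1\ge(1-p)u_1+p/2$. This says that $u_1<w:=1-\frac p{2(1-p)}$. By \eqref{good},
\begin{equation}
\label{lower}
L(w)>L(u_1)>4r(1-w)+2r=\frac{2r}{1-p}.
\end{equation}
The lower bounds in \eqref{range} read $2.08p>1.08-r$ and $3.7p>1+r$. Adding them gives $p>1/3$, so $1/2<w<3/4$. The function $L$ is convex on $[1/2,3/4]$, with $L(1/2)=0$ and $L(3/4)=\log3<1.1$. Therefore
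\[
L(w)\le4.4\Big(w-\frac12\Big)=\frac{2.2(1-2p)}{1-p}.
\]
Together with \eqref{lower} and $p>1/3$, this gives $r<1.1-2.2p<1.08-2.08p$, contradicting \eqref{range}. Thus $v_1<1/2$.

\subsection{Step 3 in Detail: The Student Has \texorpdfstring{$1/2<v_2<u_2$}{1/2 < v2 < u2}}
\label{s3}
Add the equations \eqref{bad} for $k=1$ and $k=2$. Since $m_0=1-p$ and $m_2=v_2+(1-p)\Delta_2$, we get
\begin{equation}
\label{sum}
L(v_1)+L(v_2)+4rv_2=\kappa\big((1-p)(1-\Delta_2)-v_2\big).
\end{equation}
By \eqref{gap} and the upper bound in \eqref{range},
\[
(1-p)(1-\Delta_2)\ge(1-p)\frac{1+2r}{(1+r)^2}>0.51.
\]
Suppose that $v_2\le1/2$. As $v_1<1/2$, the left side of \eqref{sum} is less than $2r$, while the right side exceeds $\kappa/100$. But $n\ge50(1-c)/c$ means that $\kappa/100\ge2r$, a contradiction. Thus $u_2>v_2>1/2$, and Theorem~\ref{main} is proved. \qed

\section{Proof of Theorem~\ref{exact}}
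\label{pf-exact}
We keep the notation of Step 1, with $p$ now denoting the limiting corruption fraction. Since $c$ and $r$ are fixed, so is $\hat\lambda$, and $\kappa$ is a fixed multiple of $n$.

\medskip
\noindent\textbf{The class average is preserved in the limit.} Each minimizer satisfies $\frac\lambda2\|\bm\theta\|^2\le f(\bm\theta;\bm t)\le f(\bm0;\bm t)=\log2$. Hence $|L(v_k)|\le\|\bm\theta\|=O(\sqrt n)$. By \eqref{bad}, $m_{k-1}-m_k=b_k/\kappa\to0$, so $m_k\to1-p$ for $k=1,2$. In particular, $u_k>m_k>1/2$ for large $n$, which proves the claim about good samples.

\medskip
\noindent\textbf{The gaps converge.} By \eqref{gap}, $\Delta_1$ and $\Delta_2$ lie in $[0,r/(1+r)]$. Take any subsequence along which they converge, say to $\delta_1$ and $\delta_2$, and put $\delta_0=1$. Along it,
\[
v_k\to(1-p)(1-\delta_k)\in(0,1),\qquad u_k\to1-p(1-\delta_k)\in(0,1).
\]
The difference of \eqref{good} and \eqref{bad} can be written as
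\[
\log\Big(1+\frac{\Delta_k}{v_k(1-u_k)}\Big)=4r(\Delta_{k-1}-\Delta_k).
\]
In the limit this becomes $F_p(\delta_k)=\delta_{k-1}$. Now $F_p$ is a continuous increasing bijection from $[0,1)$ onto $[0,\infty)$. So the limits are $\delta_1(p)=F_p^{-1}(1)$ and $\delta_2(p)=F_p^{-1}(\delta_1(p))$, whatever the subsequence. Consequently, along the full sequence,
\[
v_k\to V_k(p):=(1-p)(1-\delta_k(p)).
\]

\noindent\textbf{Each limit crosses $1/2$ once.} Since $F_p(0)=0$ and $F_p(\delta)>\delta$ for $\delta>0$, we have $0<\delta_2(p)<\delta_1(p)$. The function $F_p(\delta)$ is jointly continuous. For fixed $\delta\in(0,1)$, it decreases in $p\in(0,1/2]$ and tends to $\infty$ as $p\to0$. It follows that $\delta_1(p)$ and $\delta_2(p)$ are continuous and increasing in $p$, and tend to $0$ as $p\to0$.

Thus $V_k$ is continuous and strictly decreasing, with $V_k(0^+)=1$ and $V_k(1/2)<1/2$. It equals $1/2$ at exactly one point $p_k\in(0,1/2)$, and $p_1<p_2$ because $V_1<V_2$. For large $n$, model $k$ is right on the bad samples if $p<p_k$, and wrong on them if $p>p_k$.

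Finally, $V_k(p)=1/2$ is equivalent to $\delta_k(p)=d_p$. For $k=1$ this is the equation $F_p(d_p)=1$. For $k=2$ it is $F_p(F_p(d_p))=1$, where $F_p(d_p)<1$ is understood. So $p_1=p_{\rm low}$ and $p_2=p_{\rm high}$. \qed

\section{Proof of Proposition~\ref{fresh}}
\label{pf-fresh}
By symmetry, assume that the new point has true label $1$. From $\hat\lambda\bm\theta=\sum_j(t_j-q_j)\phi_j$, its logit under model $k$ is $\kappa(m_{k-1}-m_k)=b_k$. We must show that $b_1>0$ and $b_2>0$.

Put $s_k:=u_k+v_k-1$, so that $s_0=0$ and $2m_k=1+s_k+(1-2p)\Delta_k$. Since $\Delta_k<\Delta_{k-1}$ by \eqref{gap},
\begin{equation}
\label{b1}
2b_k>\kappa(s_{k-1}-s_k).
\end{equation}
Adding \eqref{good} and \eqref{bad} gives
\begin{equation}
\label{b2}
L(u_k)-L(1-v_k)=4r(s_{k-1}-s_k)+2b_k,
\end{equation}
and the left side has the sign of $s_k$.

Suppose that $s_{k-1}\ge0$. If $s_k\le s_{k-1}$, then $b_k>0$ by \eqref{b1}, and so $s_k>0$ by \eqref{b2}. If $s_k>s_{k-1}$, then $s_k>0$, and so $b_k>0$ by \eqref{b2}. In either case, $b_k$ and $s_k$ are both positive. Applying this for $k=1$ and then for $k=2$ completes the proof. \qed

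\end{document}
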